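# Output-Feedback Stabilization of Networks under Unknown Time-Varying Topological Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when one output-feedback controller can stabilize a network whose topology varies in an unknown way. The network consists of node-disjoint chains with known constant weights, actuated at their sources, and of uncertain edges that may appear, disappear, and change weight arbitrarily. The sensor nodes include the sinks. We introduce a construct called a clock. Linear time-invariant (LTI) controllers can tolerate every bound on the uncertain weights if and only if the sensors admit compatible clocks, which is decided by a linear program. Otherwise, for unit chain weights and $q$ sensors, weights bounded by $6q^2$ defeat every LTI controller. For the maximal strongly structurally controllable families of Mousavi, Haeri, and Mesbahi, the condition is also necessary for nonlinear and adaptive controllers, provided that the uncertain edges may carry bounded delays. With sensors only at the sinks, it says that each chain performs its zero forcing at constant speed. Finally, we exhibit families on $n$ nodes that are controllable from two nodes and observable from two nodes, but need $n/2$ sensors to satisfy the condition.

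## I. Introduction

A network is strongly structurally controllable if it is controllable for all nonzero values of its edge weights [1]. This property is characterized by zero forcing sets [2]. The theory also covers edges that may be absent [3], time-varying weights [4], and sequences of topologies [5]; see [6] for zero forcing on temporal graphs. Mousavi, Haeri, and Mesbahi [7] described the largest sets of edges that can be freely added without losing controllability. Each is determined by a set of chains $\mathcal C$ and a time function $T$, which records the order of the forces. They also showed that the network stays controllable when these edges are switched on and off over time.

Controllability only asserts that a suitable input exists. That input depends on the whole initial state and on the future of the topology, whereas a controller measures a few nodes and does not know which edges are present. Every network in the families of [7] is controllable from the sources of the chains and observable from their sinks. It is therefore natural to expect that one controller, connected from the sinks to the sources, stabilizes the whole family. We show that this expectation is often false, and we find the exact condition.

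Related questions have been studied in robust control. Wei [8] characterized quadratic stabilizability by state feedback for single-input systems in a standard form, and [9] gives a sufficient condition for several inputs. For one chain with triangular couplings of linear growth, a linear output feedback is constructed in [10]. For several chains, Bornard and Hammouri [11] obtained high-gain observers under inequalities between exponents assigned to the states. With one sensor per chain, our condition is of their type, and its sufficiency follows from the scaling technique of these works. The main contribution here is necessity, together with the extension to arbitrary sensor sets. To our knowledge, neither was known. Small-gain converses such as [12] concern a given linear closed loop and perturbations with memory, while the counterexamples to output feedback in [13] rely on superlinear growth.

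In §III, we introduce clocks and use them to construct a decentralized LTI controller. In §IV, we show that without compatible clocks every LTI controller, centralized or not and of any order, is destabilized by piecewise constant weights. The required size of the weights depends only on the number of sensors. In §V, we prove necessity for all causal controllers. There we assume that the uncertain edges may be delayed and that they form a monotone set, as they do in [7].

§VI is devoted to the families of [7]. With sensors at the sinks, the condition becomes a constant-speed property of $T$. In that case the chain weights may also be unknown, given their signs and bounds on their sizes and rates of change. We then show that sensing every second node of each chain always gives compatible clocks, and that for two chains this is optimal in the worst case up to one sensor. §VII concludes the paper.

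## II. Notation and Preliminaries

*Notation:* The maximum norm is denoted by $\|\cdot\|$, and $e_v$ is the unit vector of coordinate $v$. A chain is a directed path, running from its source to its sink. Throughout, $\mathcal C=\{C_1,\dots,C_m\}$ is a set of node-disjoint chains with node set $V$, and $n=|V|$. The predecessor and successor of $v$ in its chain are $v^-$ and $v^+$. The *level* $\ell(v)$ is the number of edges from $v$ to the sink. When a single chain with $N$ nodes is discussed, we name its nodes by their levels $0,\dots,N-1$ and write $x_N$ for its input.

### A. Problem setup

Let $E\subseteq V\times V$ be a set of *uncertain edges*, possibly with self-loops. Let $V_S\subseteq V$ be a set of $q$ *sensors*. The network is

$$
\dot x_v=x_{v^-}+d_v,\qquad d_v(t)=\sum_{w:(w,v)\in E}\theta_{wv}(t)\,x_w\big(t-\tau_{wv}(t)\big),\qquad y=(x_s)_{s\in V_S}. \tag{1}
$$

If $v$ is the source of $C_i$, then $x_{v^-}$ stands for the input $u_i$. Any known nonzero constant chain weights can be brought to the value one by scaling the states and inputs.

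An *$(R,h)$-perturbation* is a choice of measurable functions with $|\theta_{wv}|\le R$ and $0\le\tau_{wv}\le h$. An edge is absent while its weight is zero. The initial history is a continuous function on $[-h,0]$, and $h=0$ is the delay-free case.

We assume that every sink is a sensor, since otherwise its state does not affect $y$ when $\theta=0$. For $v\in V$, let $\pi(v)$ be the first sensor on the way from $v$ to its sink, with $\pi(v)=v$ for $v\in V_S$. The nodes with $\pi(v)=s$ form the *segment* of $s$.

**Definition 1.** An *LTI controller* is a finite-dimensional system $\dot\eta=A_K\eta+B_Ky$, $u=C_K\eta+D_Ky$. It *stabilizes* (1) under a class of perturbations if $(x,\eta)\to0$ for every perturbation in the class and all initial data. It is *decentralized* if each $u_i$ is computed from the sensors on $C_i$ alone.

**Definition 2.** Given $R$ and $h$, a *causal controller* is any map from continuous outputs to locally integrable inputs such that $u$ on $[0,t]$ is determined by $y$ on $[-h,t]$. We require the closed loop to have exactly one solution on each interval $[0,t]$, for every initial history and every $(R,h)$-perturbation.

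Definition 2 includes well-posed nonlinear, time-varying, switching, and adaptive controllers.

## III. Clocks

In zero forcing, a black node with exactly one white out-neighbor forces that neighbor to become black. If the forces run along the chains, an additional edge $(w,v)$ is harmless when $v$ is black before $w$ forces [7]. The next definition imposes this requirement on schedules with equally spaced forces.

**Definition 3.** A *clock* for a sensor $s$ is a function $\phi_s(v)=\alpha_s-\beta_s\ell(v)$ on the chain of $s$, where $\alpha_s,\beta_s\in\mathbb R$. Clocks $(\phi_s)_{s\in V_S}$ are *compatible* if

$$
\phi_{\pi(v)}(v)<\phi_s(w)+\beta_s \tag{2}
$$

for every $(w,v)\in E$ and every sensor $s$ on the chain of $w$.

One may read $\phi_s(w)$ as the time at which $w$ becomes black, and $\phi_s(w)+\beta_s$ as the time at which it forces. If $E$ contains all self-loops, then (2) gives $\beta_s>0$ for all $s$. The system (2) is homogeneous and linear in $2q$ unknowns, so its feasibility is decided in polynomial time by linear programming.

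**Example 1.** Let $a_1\to a_2\to a_3$ and $b_1\to b_2\to b_3$ be consecutive nodes of two different chains. Suppose that $b_1,b_2\notin V_S$ and that $E$ contains

$$
(a_1,b_1),\qquad (a_3,b_3),\qquad (b_1,a_3).
$$

Let $\phi$ be the clock of $\pi(a_3)$, with increment $\beta$, and let $\psi$ be the clock of $\pi(b_1)=\pi(b_3)$. The first two edges require $\psi(b_1)<\phi(a_3)-\beta$ and $\psi(b_3)<\phi(a_3)+\beta$. Averaging gives $\psi(b_2)<\phi(a_3)$. The third edge requires $\phi(a_3)<\psi(b_2)$. Hence there are no compatible clocks.

Our first result turns compatible clocks into a controller.

**Theorem 1.** *Suppose that compatible clocks exist. Then, for all $R,h\ge0$, a decentralized LTI controller makes (1) exponentially stable, uniformly over all $(R,h)$-perturbations. If $E$ contains all self-loops, any decay rate $\lambda>0$ can be prescribed.*

*Proof:* We use only the estimate

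$$
|d_v(t)|\le R\sum_{w:(w,v)\in E}\ \sup_{[t-h,t]}|x_w|. \tag{3}
$$

First, we split each chain into one copy per sensor. Consider a chain with $N$ nodes, and write its input as $x_N=\sum_s x^s_N$, where $s$ runs over its sensors. For each $s$ and each level $j<N$ outside the segment of $s$, give the controller a state $x_j^s$ with $\dot x^s_j=x^s_{j+1}$. For $j$ in the segment of $s$, define

$$
x_j^s=x_j-\sum_{s'\ne s}x_j^{s'}.
$$

The controller knows $x^s_{\ell(s)}$, because $s$ is a sensor. If $j$ is outside the segment of $s$ and $j+1$ is inside, then $j+1=\ell(s)$. Thus the controller can implement all of its equations. It also knows $x_0^s$, which is either one of its states or equal to $x^s_{\ell(s)}$.

Since $x_j=\sum_sx_j^s$ at every level, we obtain

$$
\dot x_j^s=x_{j+1}^s+d_j^s,\qquad 0\le j<N,
$$

where $d_j^s=d_j$ on the segment of $s$ and $d_j^s=0$ elsewhere. The variables $x_j^s$ are linear coordinates for the plant and the added states together.

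Next, for a parameter $\rho>1$, put

$$
\omega_s=\rho^{\beta_s},\qquad \xi_j^s=\rho^{\alpha_s+\beta_s(1-j)}x_j^s\quad(0\le j\le N).
$$

Then $\dot\xi_j^s=\omega_s\big(\xi_{j+1}^s+\rho^{\phi_s(j)}d_j^s\big)$. Fix a strictly proper stabilizing controller $(A_N,b_N,c_N)$ for the $N$-fold integrator, and apply

$$
\dot\eta^s=\omega_s(A_N\eta^s+b_N\xi_0^s),\qquad \xi_N^s=c_N\eta^s .
$$

The vector $\zeta^s=(\xi_0^s,\dots,\xi^s_{N-1},\eta^s)$ satisfies $\dot\zeta^s=\omega_s(F_s\zeta^s+\tilde d^s)$. Here $F_s$ is Hurwitz and independent of $\rho$, and the nonzero entries of $\tilde d^s$ are $\rho^{\phi_s(v)}d_v$ with $\pi(v)=s$. The transition matrices therefore obey

$$
\|\Psi_s(t,t')\|\le Me^{-2c\,\omega_s(t-t')},\qquad t\ge t', \tag{4}
$$

with $M\ge1$ and $c>0$ independent of $\rho$.

Let $\kappa>0$ be a lower bound for the slacks in (2). Collect all $\zeta^s$ in $\zeta$, and extend the controller states as constants to $[-h,0]$. Since $x_w=\sum_s\rho^{-\phi_s(w)-\beta_s}\xi_w^s$, inequalities (2) and (3) give

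$$
\|\tilde d^s(t)\|\le n^2R\rho^{-\kappa}\sup_{[t-h,t]}\|\zeta\|.
$$

Fix $\lambda>0$. Set $\lambda'=\min\{\lambda,\,c\min_s\omega_s\}$ and $Z(t)=\sup_{-h\le t'\le t}e^{\lambda't'}\|\zeta(t')\|$. Variation of constants and (4) yield

$$
Z(t)\le MZ(0)+\frac Mc\,n^2Re^{\lambda h}\rho^{-\kappa}Z(t).
$$

For large $\rho$, the last coefficient is at most $1/2$, so $Z(t)\le2MZ(0)$. If all $\beta_s$ are positive, then $\lambda'=\lambda$ for large $\rho$. ∎

Because only (3) was used, the same controller handles nonlinear couplings with linear growth along the edges of $E$.

## IV. Limits of Linear Controllers

We now prove the converse without using delays. The idea is that a stabilizing controller itself determines an increment $\beta_s$ for each sensor.

Fix an LTI controller and let $\chi=(x,\eta)$. The closed loop has the form $\dot\chi=F\chi+\sum_ve_vd_v$. When $F$ is Hurwitz, define, for real $\sigma\ge0$,

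$$
G_{wv}(\sigma)=e_w^T(\sigma I-F)^{-1}e_v .
$$

**Lemma 1.** *Let $F$ be Hurwitz. For each sensor $s$, there is $\sigma_s>0$ such that*

$$
|G_{wv}(\sigma_s)|=\tfrac12\,\sigma_s^{\,\ell(w)-\ell(v)-1}
$$

*for all $v$ in the segment of $s$ and all $w$ on the chain of $s$.*

*Proof:* Let $S_v(\sigma)=\sigma G_{vv}(\sigma)$. If $w$ is not a source, then $e_w^TF=e_{w^-}^T$. Hence $\sigma G_{wv}-G_{w^-v}$ equals $1$ for $w=v$ and $0$ otherwise. For $\sigma>0$ and $w$ on the chain of $v$, it follows that

$$
G_{wv}(\sigma)=\sigma^{\ell(w)-\ell(v)-1}\cdot
\begin{cases}S_v(\sigma),&\ell(w)\le\ell(v),\\ S_v(\sigma)-1,&\ell(w)>\ell(v).\end{cases} \tag{5}
$$

If $v$ is not a sensor, then $Fe_v=e_{v^+}$, so $(\sigma I-F)e_v=\sigma e_v-e_{v^+}$. Multiplying by $e_{v^+}^T(\sigma I-F)^{-1}$ and using (5) gives $G_{v^+v^+}=\sigma G_{v^+v}=G_{vv}$. Thus $S_v=S_s$ throughout the segment of $s$.

Finally, $S_s$ is continuous on $[0,\infty)$, vanishes at $0$, and tends to $1$ at infinity. Choose $\sigma_s$ with $S_s(\sigma_s)=1/2$ and apply (5). ∎

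A centralized controller also couples different chains. The next lemma selects a cycle that these couplings cannot cancel. Cycle products are used in a similar way in Rump's bounds for the sign-real spectral radius [14].

**Lemma 2.** *Let $H$ be a real $p\times p$ matrix with $\prod_{i}|H_{i+1,i}|\ge2^{-p}$, the indices being taken modulo $p$. Then there are a nonempty index set $I$ and numbers $\mu_i>0$, $i\in I$, such that*

$$
\Big|\sum_{j\in I}\varepsilon_j\mu_jH_{ji}\Big|\ge\frac{\mu_i}{6p^2}\qquad\text{for all } i\in I,\ \varepsilon\in\{\pm1\}^I .
$$

*Proof:* Give the arc $i\to j$ the weight $|H_{ji}|$. Among all simple cycles, loops included, choose one that maximizes $g/k^2$, where $k$ is its length and $g$ is the geometric mean of its weights. By assumption, $g\ge g/k^2\ge1/(2p^2)$.

Let $I$ be the node set of this cycle, relabeled $1,\dots,k$ in cyclic order. Choose $\mu_i>0$ with $\mu_{i+1}|H_{i+1,i}|=g\mu_i$, the indices now being taken modulo $k$. The scaled weights $\hat H_{ji}=\mu_j|H_{ji}|/\mu_i$ have the same cycle products as the original ones.

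Fix $i\in I$. For $j\in I$ with $j\ne i+1$, the arc $i\to j$ and the path $j\to j+1\to\dots\to i$ form a cycle of some length $l\in\{1,\dots,k-1\}$. Different $j$ give different $l$. By maximality, $\hat H_{ji}\,g^{l-1}\le(gl^2/k^2)^l$. Bernoulli's inequality gives $(k/l)^l\ge k-l+1$, and therefore

$$
\sum_{j\in I,\ j\ne i+1}\hat H_{ji}\le g\sum_{l=1}^{k-1}\frac1{(k-l+1)^2}\le\frac{2g}3 .
$$

Since $\hat H_{i+1,i}=g$, each signed sum in the statement has absolute value at least $\mu_ig/3$. ∎

The following theorem is the main negative result.

**Theorem 2.** *If there are no compatible clocks, then no LTI controller stabilizes (1) under all piecewise constant $(6q^2,0)$-perturbations.*

*Proof:* Suppose that such a controller exists. Taking $\theta=0$ shows that $F$ is Hurwitz. Put $\beta_s=\log\sigma_s$, with $\sigma_s$ from Lemma 1. Then (2) becomes

$$
\alpha_{\pi(v)}-\alpha_s<\beta_{\pi(v)}\ell(v)-\beta_s\big(\ell(w)-1\big). \tag{6}
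$$

Represent each inequality by an arc $s\to\pi(v)$ whose length is the right side of (6). If all simple cycles had positive length, we could shorten all arcs slightly and solve (6) by shortest-path potentials. Hence some simple cycle has nonpositive length.

Let its sensors be $s_1,\dots,s_p$, where $p\le q$. Its arcs come from edges $(w_i,v_i)\in E$, with $w_i$ on the chain of $s_i$ and $\pi(v_i)=s_{i+1}$. These edges are distinct, because the sensors are. Writing $\sigma_i=\sigma_{s_i}$, the length condition reads

$$
\prod_i\sigma_{i+1}^{\,\ell(w_{i+1})-\ell(v_i)-1}\ge1 .
$$

By Lemma 1, the matrix $H_{ji}=G_{w_jv_i}(\sigma_j)$ satisfies the hypothesis of Lemma 2. Take $I$ and $\mu$ from that lemma. We use only the edges $(w_i,v_i)$ with $i\in I$, and call their weights $\theta_i$. All sums below run over $I$.

Define $z_j=e_{w_j}^T(\sigma_jI-F)^{-1}\chi$. Since $(\sigma I-F)^{-1}F=\sigma(\sigma I-F)^{-1}-I$, we have

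$$
\dot z_j=\sigma_jz_j-x_{w_j}+\sum_iH_{ji}\theta_ix_{w_i}.
$$

For a sign vector $\varepsilon$, set

$$
W=\sum_j\varepsilon_j\mu_jz_j,\qquad 
\theta_i=\frac{\varepsilon_i\mu_i}{\sum_j\varepsilon_j\mu_jH_{ji}} .
$$

Lemma 2 gives $|\theta_i|\le6q^2$. With these weights, all terms $x_{w_i}$ cancel in $\dot W$. Thus, while $\varepsilon$ is constant,

$$
\dot W=\sum_j\sigma_j\mu_j\varepsilon_jz_j. \tag{7}
$$

Choose $\varepsilon$ initially so that all $\varepsilon_jz_j\ge0$, and reverse $\varepsilon_j$ whenever $\varepsilon_jz_j$ reaches $-1$. Between two reversals of $\varepsilon_j$, the value of $z_j$ changes by $2$. As the weights are bounded, $\chi$ is Lipschitz on bounded intervals, so the reversals do not accumulate. The perturbation is therefore piecewise constant.

Each reversal increases $W$. Between reversals, $\varepsilon_jz_j+1\ge0$ for all $j$, and (7) gives

$$
\dot W\ge\Big(\min_j\sigma_j\Big)W-\sum_j\sigma_j\mu_j .
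$$

Take $\chi(0)=Le_{v_i}$ for some $i\in I$. Then $W(0)=L\sum_j\mu_j|H_{ji}|$, and this sum is positive by Lemma 2. For large $L$, it follows that $W(t)\to\infty$, contradicting stability. ∎

Theorems 1 and 2 give an exact characterization.

**Corollary 1.** *For any set $E$ and any sensor set containing the sinks, the following are equivalent.*

1. *Compatible clocks exist.*
2. *For all $R,h\ge0$, a decentralized LTI controller stabilizes (1) under all $(R,h)$-perturbations.*
3. *Some LTI controller stabilizes (1) under all piecewise constant $(6q^2,0)$-perturbations.*

For instance, take only the six nodes and three uncertain edges of Example 1, with sensors at $a_3$ and $b_3$. This network is acyclic. No LTI controller stabilizes it when the three weights switch within $[-24,24]$.

## V. Nonlinear and Adaptive Controllers

We next consider arbitrary causal controllers, assuming that uncertain edges can deliver outdated values.

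**Definition 4.** The set $E$ is *monotone* if it contains all self-loops and has the following property. If $(w,v)\in E$, then $(w',v')\in E$ whenever $w'$ is on the chain of $w$ with $\ell(w')\le\ell(w)$, and $v'$ is on the chain of $v$ with $\ell(v')\ge\ell(v)$.

We use the Landau–Kolmogorov inequality [15, Ch. 2]. For $f\in C^r$ on a compact interval of length $\delta$, and $0<j<r$,

$$
\sup|f^{(j)}|\le K_{r,\delta}\Big(\sup|f|+(\sup|f|)^{1-j/r}(\sup|f^{(r)}|)^{j/r}\Big). \tag{8}
$$

Related arguments with indistinguishable signals give accuracy bounds for differentiators [16].

A chain is called *long* if it has at least two nodes. In the next lemma, all nodes and sensors belong to long chains, and $d=0$ on the other chains.

**Lemma 3.** *For $h>0$, there is a constant $K=K(n,h)$ with the following property. Consider a causal controller, an interval $J$ of length $h/2$, and a closed-loop solution up to the start of $J$. Let the numbers $D_v>0$ be nondecreasing in the level along each chain. Suppose that every piecewise continuous $d$ on $J$ with $|d_v|\le D_v$ can be produced by an admissible perturbation.*

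*Then such a $d$ can be chosen so that each sensor $s$ has an affine function $L_s$ with*

$$
\begin{aligned}
L_s(\ell(v)+1)&\ge\log D_v-K&&\text{for } v \text{ in the segment of } s,\\
L_s(\ell(w))&\le\log X_w&&\text{for } w \text{ on the chain of } s.
\end{aligned} \tag{9}
$$

*Here $X_w$ is the maximum of $|x_{w'}(t)|$ over $t\in J$ and over the nodes $w'$ of that chain with $\ell(w')\le\ell(w)$.*

*Proof:* Let $\delta=\min\{1,h/(8n^3)\}$. We perform at most $2n^3$ probes, one after another. Each lasts at most $\delta$ and is followed by a *quiet interval* of length $\delta$, on which $d=0$. Each probe acts on one chain, and $t_0$ denotes its starting time.

*Probes of the first kind.* For each level $k\le N-2$, consider applying $d_k=D_k$ on $[t_0,t_0+\delta]$. Then

$$
\delta D_k=x_k(t_0+\delta)-x_k(t_0)-\int_{t_0}^{t_0+\delta}x_{k+1}\,dt .
$$

Hence $\max\{|x_k|,|x_{k+1}|\}\ge\delta D_k/3$ at some time in this interval. End the probe at that time. By causality and uniqueness, this does not change the solution up to then.

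*Probes of the second kind.* For all levels $i<j\le k$ in one segment, put

$$
r=k-i,\qquad \omega=(D_k/D_i)^{1/r}\ge1,\qquad f(t)=D_i\,\frac{\big(\omega(t-t_0)\big)^r}{r!}
$$

on $[t_0,t_0+\delta/\omega]$. Let $d_i=-f$ and $d_k=f^{(r)}=D_k$, with all other entries zero. These values respect the bounds.

Define $\Delta_l=f^{(l-i-1)}$ for $i<l\le k$, and $\Delta_l=0$ at all other nodes. Then $\Delta(t_0)=0$, and $\Delta$ solves the chain equations with disturbance $d$ and zero input. None of the levels $i+1,\dots,k$ is a sensor. Consequently, if $x^0$ is the closed-loop solution for zero disturbance on this interval, then $x^0\pm\Delta$ is the closed-loop solution for $\pm d$. For one of the two signs, at the end of the probe,

$$
|x_j|\ge|\Delta_j|\ge\frac{\delta^n}{n!}\,D_i\,\omega^{j-i-1}. \tag{10}
$$

Use that sign.

Now fix a chain. Let $Y_j$ be the maximum of $|x_l|$ over $l\le j$ and over all closed quiet intervals. The first probes give $Y_1>0$. Since $\dot x_0=x_1$ on quiet intervals, also $Y_0>0$.

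On a quiet interval, $x_l$ is the $(l-i)$th derivative of $x_i$ for $l\ge i$. Since $Y_j$ is nondecreasing in $j$, inequality (8) yields

$$
Y_j\le e^{K_1}\,Y_i^{\frac{k-j}{k-i}}\,Y_k^{\frac{j-i}{k-i}},\qquad 0\le i<j<k\le N-1,
$$

with $K_1=K_1(n,h)\ge0$. Let $U$ be the greatest convex minorant of the points $(j,\log Y_j)$. Then $\log Y_j\le U(j)+K_1$ at every level.

Let a sensor $s$ of this chain have a segment with levels $a,\dots,b$. Let $Q$ be the least concave majorant of the points $(i+1,\log D_i)$, $a\le i\le b$. At an integer $j$, the value $Q(j)$ is either $\log D_{j-1}$ or $\log(D_i\omega^{j-i-1})$ for some $i<j\le k$ as in (10). The probes therefore give $Q(j)\le\log Y_j+K_2$ for $j\le N-1$, with $K_2=K_2(n,h)$.

Set $K=K_1+K_2$. Extend $U$ linearly on both sides to a convex function on $\mathbb R$. If $b+1=N$, take the right slope so large that $U(N)\ge Q(N)-K$. Both functions are affine between consecutive integers, so $Q-K\le U$ on $[a+1,b+1]$. By convex separation, there is an affine $L_s$ with $L_s\le U$ on $\mathbb R$ and $L_s\ge Q-K$ on $[a+1,b+1]$. Since $U(j)\le\log Y_j\le\log X_j$, this proves (9). ∎

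**Theorem 3.** *Let $E$ be monotone and $h>0$, and suppose that there are no compatible clocks. There is $R_0=R_0(n,h)$ such that, for $R>R_0$ and every causal controller, some initial history and some $(R,h)$-perturbation make $x$ unbounded.*

*Proof:* If a chain has a single node $v$, then $\phi_v(v)$ occurs only on the left of (2), and $\phi_v(v)+\beta_v$ occurs only on the right. These two numbers can be chosen freely. Hence the inequalities involving only long chains are already infeasible. We disregard the other chains and set $d=0$ on them.

With $L_s(j)=\beta_s(j-1)-\alpha_s$, condition (2) reads $L_s(\ell(w))<L_{\pi(v)}(\ell(v)+1)$. Gordan's theorem [17] states that if finitely many linear forms cannot all be positive, then a convex combination of them vanishes identically. Thus there are $\nu_{wvs}\ge0$, indexed by the inequalities and summing to one, such that

$$
\Phi(L):=\sum\nu_{wvs}L_s(\ell(w))=\sum\nu_{wvs}L_{\pi(v)}(\ell(v)+1) \tag{11}
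$$

for every family $L$ of affine functions.

Start with the history whose entries all equal one, and let $J_p=[(p-1)h/2,\,ph/2]$ for $p\ge0$. Given the solution up to the end of $J_p$, put

$$
D_v=R\max\{|x_w(t)|:\ t\in J_p,\ (w,v)\in E\}.
$$

These numbers are nondecreasing in the level, because $E$ is monotone. They are positive for $p=0$. They stay positive afterwards, by (9) and monotonicity.

If the maximum is attained at $(w,t^*)$, then any $d_v$ with $|d_v|\le D_v$ is produced on $J_{p+1}$ by

$$
\tau_{wv}(t)=t-t^*,\qquad \theta_{wv}(t)=d_v(t)/x_w(t^*),
$$

with all other edges into $v$ absent. This is an $(R,h)$-perturbation. We may therefore apply Lemma 3 on $J_{p+1}$, obtaining a family $L^{p+1}$.

For $p\ge1$ and $(w,v)\in E$, monotonicity gives $D_v\ge RX_w$, where $X_w$ refers to $J_p$. By (9),

$$
L^{p+1}_{\pi(v)}(\ell(v)+1)\ge L^p_s(\ell(w))+\log R-K
$$

for every sensor $s$ on the chain of $w$. Averaging as in (11) gives

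$$
\Phi(L^{p+1})\ge\Phi(L^p)+\log R-K .
$$

On the other hand, (9) implies $\Phi(L^p)\le\log\max_{J_p}\|x\|$. Hence $x$ is unbounded when $R>R_0=e^K$. ∎

## VI. Stabilization of $(\mathcal C,T)$-Constructed Networks

We recall the construction of [7]. Let $\gamma=n-m+1$. A *time function* $T$ equals $1$ at the sources, maps the other nodes bijectively onto $\{2,\dots,\gamma\}$, and increases along each chain. Put $T_{\max}(w)=T(w^+)-1$, with $T_{\max}(w)=\gamma$ at the sinks. The *$(\mathcal C,T)$-constructed graphs* consist of the chain edges and any subset of

$$
E_T=\{(w,v):\ T(v)\le T_{\max}(w)\}.
$$

All of them are strongly structurally controllable from the sources [7]. Reversing all edges gives a family of the same kind, with time function $\gamma+1-T_{\max}$. By duality, all of them are also strongly structurally observable from the sinks.

The set $E_T$ is monotone. In this section, $E=E_T$.

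### A. Sensors at the sinks

The *word* of $T$ lists the chain indices of the nodes with $T=2,3,\dots,\gamma$, in this order.

**Definition 5.** The time function $T$ has *constant speed* if there are progressions $P_i=c_i+\beta_i\mathbb Z$ with $\beta_i>0$, for $i=1,\dots,m$, and a nonempty interval $(t_0,t_1)$ with the following property. Inside the interval the progressions are pairwise disjoint, and the indices of their points, read from left to right, form the word of $T$.

We also allow unknown chain weights, replacing $x_{v^-}$ in (1) by $a_v(t)x_{v^-}$. These weights are *$R$-regular* if each $a_v$ has a prescribed sign, satisfies $1/R\le|a_v|\le R$, and is Lipschitz with constant $R$.

**Theorem 4.** *Let the sensors be exactly the sinks, and fix $h>0$. The following are equivalent.*

1. *$T$ has constant speed.*
2. *For all $R\ge1$ and $\lambda>0$, and all prescribed signs, one decentralized LTI controller achieves decay rate $\lambda$ for all $(R,h)$-perturbations and all $R$-regular chain weights.*
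3. *Some LTI controller stabilizes (1) under all piecewise constant $(6m^2,0)$-perturbations.*
4. *For every $R$, some causal controller keeps each solution $x$ of (1) bounded under all $(R,h)$-perturbations.*

*Proof:* There is one clock per chain, so we write $\phi(v)$ without a subscript, and $\beta(v)$ for the increment on the chain of $v$. We first show that statement 1 is equivalent to the existence of compatible clocks.

For $E=E_T$, condition (2) says that

- $\phi(v)<\phi(v')$ whenever $T(v)<T(v')$, and
- $\phi(v)<\phi(w)+\beta(w)$ for every node $v$ and every sink $w$.

Given such clocks, extend their values to progressions. Let $t_0$ be the largest value of $\phi$ at a source, and let $t_1$ be the smallest value of $\phi+\beta$ at a sink. The points in $(t_0,t_1)$ are exactly the values at the non-source nodes, in the order of $T$. Conversely, given the progressions, assign to each source the last point of its progression that does not exceed $t_0$. Assign the following points to the following nodes. Both conditions then hold.

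Theorems 2 and 3 now show that each of statements 3 and 4 implies statement 1. Statement 2 implies both of them. It remains to derive statement 2 from compatible clocks.

After changing signs of states and inputs, assume that $a_v>0$. On each chain, put $\hat x_j=a_0\cdots a_{j-1}x_j$, so that $\hat x_0=x_0$ is still measured. The new variables satisfy the chain equations with unit weights and input $g(t)u_i$, where $g=a_0\cdots a_{N-1}$. The function $g$ lies in a known compact interval $\Gamma\subset(0,\infty)$ and has a known Lipschitz constant. The derivatives of the weights contribute only bounded self-loops. Hence the new disturbances satisfy (3) with a larger constant.

In the proof of Theorem 1, choose the controller for the $N$-fold integrator with transfer function $-k(z+1)^{N-1}/(1+\epsilon z)^N$. For constant $g$, the closed-loop polynomial is

$$
z^N(1+\epsilon z)^N+gk(z+1)^{N-1}.
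$$

For $\epsilon=0$ and $gk\to\infty$, it has $N-1$ roots tending to $-1$ and one real root tending to $-\infty$. Fix $k$ so that it is Hurwitz for $\epsilon=0$ and all $g\in\Gamma$. As $\epsilon\downarrow0$, $N$ roots approach those for $\epsilon=0$, and the other $N$ satisfy $\epsilon z\to-1$, uniformly on $\Gamma$. Thus, for small $\epsilon$, the closed-loop matrix $F_s(g)$ is Hurwitz throughout $\Gamma$.

Let $P(g)$ solve $F_s(g)^TP+PF_s(g)=-I$. This matrix is positive definite and smooth on $\Gamma$. Along $\dot\zeta=\omega_sF_s(g(t))\zeta$,

$$
\frac{d}{dt}\,\zeta^TP(g)\zeta\le-(\omega_s-K')\,\zeta^T\zeta,
$$

where $K'$ is independent of $\rho$. Since $\beta_s>0$, estimate (4) holds for all large $\rho$, with constants independent of $\rho$. The rest of the proof of Theorem 1 is unchanged. ∎

For two chains, Definition 5 describes the order in which a line segment crosses the horizontal and vertical lines of a grid. It is classical that the finite words obtained in this way are exactly the *balanced* words [18, Ch. 2]. A word is balanced if, in any two blocks of equal length, the numbers of occurrences of a given letter differ by at most one.

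**Corollary 2.** *For $m=2$, the statements of Theorem 4 hold if and only if the word of $T$ is balanced.*

Constant speed is rare. A constant-speed time function is determined by the cell containing $(\alpha,\beta)\in\mathbb R^{2m}$ in the arrangement of the at most $\binom n2$ hyperplanes $\phi(v)=\phi(v')$. For given chains, there are therefore at most $n^{4m}$ such functions. The number of all time functions is $(n-m)!/\prod_i(n_i-1)!$, where $n_i$ is the size of $C_i$. For fixed $m\ge2$ and chains of equal size, the proportion with constant speed is exponentially small in $n$.

### B. The number of sensors

Call a sensor set *sufficient* if it admits compatible clocks for $E_T$. By Corollary 1, this means that LTI controllers can tolerate every bound $R$. By Theorem 3, for any fixed $h>0$, it is also equivalent to the same property for causal controllers.

**Theorem 5.** *For all $\mathcal C$ and $T$:*

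1. *The nodes of even level form a sufficient set, of size at most $(n+m)/2$.*
2. *If the word of $T$ has $k$ occurrences of blocks $iijj$ with $i\ne j$, then every sufficient set has at least $m+k$ nodes.*

*Proof:* On each chain, define $\psi(\ell(v))=-2^{-T(v)}$ and $\psi(-1)=-2^{-\gamma-1}$. Thus $\psi(\ell(w)-1)=-2^{-T_{\max}(w)-1}$ for every node $w$. The increment from level $\ell(v)$ to level $\ell(v)-1$ lies in $[2^{-T(v)-1},2^{-T(v)})$. These increments decrease along the chain, so $\psi$ is concave.

Each segment has at most two nodes. Let $\phi_s$ be an affine function agreeing with $\psi$ at two consecutive levels that include the segment of $s$. By concavity, $\phi_s\ge\psi$ at all levels, including $-1$. For $(w,v)\in E_T$ and a sensor $s$ on the chain of $w$,

$$
\phi_{\pi(v)}(v)=-2^{-T(v)}<-2^{-T_{\max}(w)-1}\le\phi_s(w)+\beta_s .
$$

This proves the first claim.

For the second claim, consider an occurrence of $iijj$. It corresponds to nodes $a_2,a_3,b_2,b_3$ with consecutive times $t,\dots,t+3$. Put $a_1=a_2^-$ and $b_1=b_2^-$. Then

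$$
T(b_1)\le t-1=T_{\max}(a_1),\qquad T(b_3)\le T_{\max}(a_3),\qquad T(a_3)=T_{\max}(b_1).
$$

Hence $E_T$ contains the three edges of Example 1, and a sufficient set must contain $b_1$ or $b_2$. Neither node is a sink.

In a later occurrence ending on the same chain, the node playing the role of $b_2$ comes after $b_3$. The pairs $\{b_1,b_2\}$ of different occurrences are therefore disjoint. Together with the $m$ sinks, this gives $m+k$ sensors. ∎

For example, let the word consist of $r$ repetitions of $1122$. Then $n=4r+2$ and $k=2r-1$, so at least $n/2$ sensors are necessary, and $n/2+1$ are sufficient. Two sensors already make every network in this family observable.

A linear number of sensors is also typical. For a uniformly random word in $\{1,2\}^{n-2}$, the number $k$ has mean $(n-5)/8$ and variance $O(n)$. By Chebyshev's inequality, at least $(1/8-o(1))n$ sensors are necessary with probability tending to one.

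## VII. Conclusion

We characterized the uncertain edges and sensor sets for which a network of chains can be stabilized by LTI output feedback under every bound on its time-varying weights. For monotone edge sets with bounded delays, the same condition governs all causal controllers. Zero forcing in any order guarantees controllability and observability of a $(\mathcal C,T)$-constructed family. Stabilization from the sinks, in the above sense, requires zero forcing at constant speed, and without it up to half of the nodes may have to be measured.

Two questions are left open. The necessity results do not cover nonlinear or time-varying controllers when the uncertain edges have no delay. Unknown chain weights were treated only for sensors at the sinks and for bounded rates of change.

## References

[1] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, no. 1, pp. 123–138, 1979.

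[2] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Automat. Contr.*, vol. 59, no. 9, pp. 2562–2567, 2014.

[3] J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel, "A unifying framework for strong structural controllability," arXiv:1903.03353, 2019.

[4] G. Reissig, C. Hartung, and F. Svaricek, "Strong structural controllability and observability of linear time-varying systems," *IEEE Trans. Automat. Contr.*, vol. 59, no. 11, pp. 3087–3092, 2014.

[5] M. V. Srighakollapu, R. K. Kalaimani, and R. Pasumarthy, "On strong structural controllability of temporal networks," *IEEE Control Syst. Lett.*, vol. 6, pp. 1861–1866, 2022.

[6] J. Baste, S. Dreyer, C. Marcille, M. Rabie, and R. Toullec-Streicher, "Zero forcing sets in temporal graphs," arXiv:2609.29054, 2026.

[7] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of networks under time-invariant and time-varying topological perturbations," arXiv:1904.09960, 2019.

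[8] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Automat. Contr.*, vol. 35, no. 3, pp. 268–277, 1990.

[9] S. Hu et al., "Quadratic stabilizability of multi-input linear systems with structural independent time-varying uncertainties," *IEEE Trans. Automat. Contr.*, vol. 42, no. 5, pp. 699–703, 1997.

[10] C. Qian and W. Lin, "Output feedback control of a class of nonlinear systems: A nonseparation principle paradigm," *IEEE Trans. Automat. Contr.*, vol. 47, no. 10, pp. 1710–1715, 2002.

[11] G. Bornard and H. Hammouri, "A high gain observer for a class of uniformly observable systems," in *Proc. 30th IEEE Conf. on Decision and Control*, 1991, pp. 1494–1496.

[12] M. Khammash and J. B. Pearson, "Performance robustness of discrete-time systems with structured uncertainty," *IEEE Trans. Automat. Contr.*, vol. 36, no. 4, pp. 398–412, 1991.

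[13] F. Mazenc, L. Praly, and W. P. Dayawansa, "Global stabilization by output feedback: Examples and counterexamples," *Syst. Control Lett.*, vol. 23, pp. 119–125, 1994.

[14] S. M. Rump, "The sign-real spectral radius and cycle products," *Linear Algebra Appl.*, vol. 279, pp. 177–180, 1998.

[15] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[16] A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, pp. 924–941, 2003.

[17] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[18] M. Lothaire, *Algebraic Combinatorics on Words*. Cambridge Univ. Press, 2002.
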